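\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\varepsilon}}

\begin{document}

\title{Short Proofs of the One-Step Bounds for the Inexact Shift-Invert
Residual Arnoldi and Jacobi--Davidson Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jia and Li's theory of inner iterations in the Shift-Invert Residual Arnoldi
(SIRA) method and the Jacobi--Davidson (JD) method with a fixed target rests
on two theorems about a single subspace expansion. The first bounds the
relative error of the inner solution in terms of that of the expansion vector.
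The second compares the exactly and inexactly expanded subspaces as
approximations to the desired eigenvector. We prove each in a few lines from
elementary properties of the sine of the angle between two vectors, with no
eigenvector perturbation theory and no trigonometric calculation. Assuming
only that the quantities in the original statements are defined, we obtain
somewhat more: the first bound has a stronger form free of the separation
constant, and the second holds with half the original constant and without a
smallness condition. Like the originals, these results concern one outer step
and do not bound the number of outer iterations.

\smallskip
{\bf Keywords.} SIRA method, JD method, inner iteration, inexact subspace
expansion, angle between vectors.

\smallskip
{\bf AMS subject classifications.} 65F15, 15A18, 65F10.
\end{abstract}

\section{Introduction}

Let $A\in\C^{n\times n}$ be a large matrix and $\sigma\in\C$ a target that is
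not an eigenvalue of $A$. We seek the solution of
\[
Ax=\lambda x,\qquad \|x\|=1,
\]
for which $\lambda$, assumed simple, is nearest to $\sigma$. The Shift-Invert
Residual Arnoldi (SIRA) method \cite{lee,leestewart} and the Jacobi--Davidson
(JD) method \cite{sv} extract an approximation $y$ to $x$ from a subspace $\V$,
and then enlarge $\V$ by the solution $u$ of an inner linear system. In
practice an iterative solver supplies only an approximation $\tilde u$ to $u$,
and one wants to know what is lost by using it.

Notay \cite{notay} studied this question for JD without subspace acceleration,
and Lee and Stewart \cite{leestewart} studied it for SIRA. Jia and Li
\cite{jiali} gave a quantitative one-step analysis that covers both SIRA and
JD with the fixed target $\sigma$. Put $B=(A-\sigma I)^{-1}$. Let $\eps$ and
$f$ be the relative size and the direction of the error in $\tilde u$, and let
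$\teps$ be the relative error after orthogonalization against $\V$. The main
results of \cite{jiali} are its Theorems 3 and 4; we use the numbering of the
arXiv version. The first says that
\begin{equation}\label{JL1}
\eps\le\frac{2\|B\|}{\sep(\alpha,L)\sin\angle(\V,f)}\,\teps ,
\end{equation}
where $\alpha$ approximates $1/(\lambda-\sigma)$ and $L$ is the compression of
$B$ to the orthogonal complement of $x$. The second concerns the subspaces
$\V_+$ and $\tilde\V_+$ obtained by adding $u$ and $\tilde u$ to $\V$. It
identifies the factor $\delta$ by which the exact expansion reduces
$\sin\angle(\V,x)$, and says that
\begin{equation}\label{JL2}
1-\tau\le\frac{\sin\angle(\tilde\V_+,x)}{\sin\angle(\V_+,x)}\le1+\tau,
\qquad \tau=\frac{2\teps}{\delta},
\end{equation}
provided that $\delta\ne0$, $\tau<1$ and the two expansion vectors make an
acute angle.

In \cite{jiali}, bound \eqref{JL1} is reached by way of $\sin\angle(y,x)$. An
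intermediate theorem, proved by decomposing $y$ along $x$, introduces this
sine, and a residual bound of Jia and Stewart \cite[Theorem 6.1]{js} removes it
again. Bound \eqref{JL2} is derived from a lemma on the angle between the
expansion vectors, a difference-of-squares calculation, a sum-to-product
identity, the triangle inequality for angles and a half-angle estimate. Both
bounds are reused for harmonic and refined harmonic methods in \cite{jiali2},
and \eqref{JL2} is adapted, with the same constant, to singular value problems
in \cite[Lemma 3.1]{hj}. The theory is still used to set inner tolerances
\cite{huang}. Yang, Sun and Gong \cite{ysg} carry part of the argument over to
quadratic eigenproblems. We know of no earlier simplification of the proofs.

In this paper we prove both theorems directly. Our main observation is that
\eqref{JL1} does not depend on $x$ being an eigenvector. It follows from
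$\|L\|\le\|B\|$ and the law of sines in the triangle formed by $By$ and
$\alpha y$, so the intermediate theorem and the residual bound can both be
dropped. For \eqref{JL2} we apply the triangle inequality to sines in place of
angles, which removes the trigonometry and replaces $\tau$ by $\tau/2$. That
inequality is well known (see, e.g., the introduction of \cite{ka}), and we
include its short proof. The setting and the statements \eqref{JL1} and
\eqref{JL2} are due to Jia and Li. Apart from the existence of the exact inner
solution, we assume only that no denominator vanishes; the conditions are
listed in Theorems~\ref{thm:acc} and \ref{thm:sub}. The further conclusion of
\cite{jiali}, that the exact and inexact methods generally need almost the same
number of outer iterations, is supported there by informal estimates and by
experiments. It is not part of the two theorems, and we do not claim to prove
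it.

Section~\ref{sec:exact} recalls the two methods and the common form of their
exact inner solutions. Section~\ref{sec:acc} proves \eqref{JL1},
Section~\ref{sec:sub} proves \eqref{JL2}, and Section~\ref{sec:concl}
concludes.

We write $\|\cdot\|$ for the 2-norm, $^H$ for the conjugate transpose and
$P_\W$ for the orthogonal projector onto a subspace $\W$, and we set
$Q=I-P_\V$. For $a\ne0$,
\[
\sin\angle(\W,a)=\frac{\|(I-P_\W)a\|}{\|a\|}
=\min_{w\in\W}\frac{\|a-w\|}{\|a\|}.
\]
For $\W=\Span\{b\}$ with $b\ne0$ we write $\sin\angle(b,a)$. Its square is
$1-|b^Ha|^2/(\|a\|\|b\|)^2$, which is symmetric in $a$ and $b$. Hence
\begin{equation}\label{sine}
\sin\angle(a,b)=\sin\angle(b,a)\le\frac{\|a-cb\|}{\|a\|}
\qquad\text{for all }c\in\C .
\end{equation}

\section{The exact SIRA and JD expansions}\label{sec:exact}

Let $(\nu,y)$ be a Ritz pair of $A$ from $\V$. Thus $y\in\V$, $\|y\|=1$, and
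$r=Ay-\nu y$ is orthogonal to $\V$. The inner systems of SIRA and JD are,
respectively,
\begin{align}
(A-\sigma I)u_S&=r,\label{sira}\\
(I-yy^H)(A-\sigma I)(I-yy^H)u_J&=-r,\qquad u_J\perp y.\label{jd}
\end{align}
The following facts are known \cite[Theorem 1]{jiali}; the formula for $u_J$
goes back to \cite{sv}.

\begin{Thm}\label{thm:exact}
Assume $\nu\ne\sigma$ for SIRA and $y^HBy\ne0$ for JD. Then \eqref{sira} and
\eqref{jd} have unique solutions, both of the form
\begin{equation}\label{form}
u=\beta(By-\alpha y),\qquad \beta\ne0,
\end{equation}
with $\alpha=1/(\nu-\sigma)$ for SIRA and $\alpha=y^HBy$ for JD. In particular,
both exact methods expand $\V$ to $\V+\Span\{By\}$.
\end{Thm}

\begin{proof}
For SIRA, $u_S=Br=(\sigma-\nu)By+y$. For JD, note that
$r=(I-yy^H)(A-\sigma I)y$. So for $u_J\perp y$, equation \eqref{jd} says that
$(A-\sigma I)(u_J+y)$ is a multiple of $y$, that is, $u_J=\beta By-y$ for some
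$\beta$. This vector is orthogonal to $y$ exactly when $\beta=1/(y^HBy)$.
\end{proof}

In Theorems~\ref{thm:acc} and \ref{thm:sub}, $y$ may be any unit vector in $\V$
and $u$ any vector of the form \eqref{form}. This is the general setting of
\cite{jiali,jiali2}, where $\beta=\alpha_1$ and $\alpha=-\alpha_2/\alpha_1$.

\section{Accuracy of the inner solution and of the expansion vector}
\label{sec:acc}

Suppose that $u\notin\V$, so that the exact step does enlarge $\V$. For an
approximation $\tilde u$ to $u$, define
\[
\eps=\frac{\|\tilde u-u\|}{\|u\|},\qquad
\teps=\frac{\|Q\tilde u-Qu\|}{\|Qu\|},
\]
and, if $\tilde u\ne u$, let $f=(\tilde u-u)/\|\tilde u-u\|$. Let $(x,X_\perp)$
be unitary and put $L=X_\perp^HBX_\perp$. Denote by $\sep(\alpha,L)$ the
smallest singular value of $L-\alpha I$. It equals
$\|(L-\alpha I)^{-1}\|^{-1}$ when $\alpha$ is not an eigenvalue of $L$.

\begin{Thm}\label{thm:acc}
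Let $u\notin\V$ have the form \eqref{form}, let $\sin\angle(\V,f)\ne0$, and
put $M=\max\{\|B\|,|\alpha|\}$. Then
\begin{equation}\label{strong}
\eps\le\frac{\|B\|}{M\sin\angle(\V,f)}\,\teps .
\end{equation}
If $\alpha$ is not an eigenvalue of $L$, this implies \eqref{JL1}, in
particular for the SIRA value $\alpha=1/(\nu-\sigma)$ and the JD value
$\alpha=y^HBy$.
\end{Thm}

\begin{proof}
Let $s=\sin\angle(y,u)$. By the definitions, and because $y\in\V$,
\begin{equation}\label{identity}
\eps\sin\angle(\V,f)=\frac{\|Q(\tilde u-u)\|}{\|u\|}
=\teps\sin\angle(\V,u)\le\teps s .
\end{equation}
By the symmetry in \eqref{sine}, $|\alpha|s$ is the distance from $\alpha y$ to
$\Span\{u\}$, so
\[
|\alpha|s\le\|\alpha y+u/\beta\|=\|By\|\le\|B\| .
\]
Together with $s\le1$ this gives $Ms\le\|B\|$, and \eqref{strong} follows.
Finally, $\sep(\alpha,L)\le\|L\|+|\alpha|\le2M$, which turns \eqref{strong}
into \eqref{JL1}.
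\end{proof}

The equalities in \eqref{identity} are also the starting point in
\cite{jiali}, and they appear in this form in \cite[(23)]{ysg}. What differs
here is the estimate of $\sin\angle(\V,u)$.

\begin{Rem}
The constant $2$ in \eqref{JL1} cannot be lowered. Take $\sigma=0$,
$B=\operatorname{diag}(1,-t)$ with $0<t<1$, $y=(\cos\theta,\sin\theta)^T$ with
small $\theta>0$, and $\V=\Span\{y\}$. For JD we have $u\perp\V$, so
$\eps\sin\angle(\V,f)=\teps$. On the other hand, $\|B\|=1$ and
$\sep(\alpha,L)=(1+t)\cos^2\theta$, which tends to $2$ as $t\to1$ and
$\theta\to0$.
\end{Rem}

\begin{Rem}
We did not need the intermediate result \cite[Theorem 2]{jiali}, but it too can
be obtained quickly. With $\mu=1/(\lambda-\sigma)$, the relations $Qy=0$ and
$Bx=\mu x$ give $QBy=Q(B-\mu I)(I-xx^H)y$. Hence
$\|QBy\|\le2\|B\|\sin\angle(y,x)$, and \eqref{identity} yields that result:
\[
\eps\sin\angle(\V,f)=\frac{\|QBy\|}{\|By-\alpha y\|}\,\teps
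\le\frac{2\|B\|\sin\angle(y,x)}{\|By-\alpha y\|}\,\teps .
\]
\end{Rem}

\section{Subspace improvement under an inexact expansion}\label{sec:sub}

Suppose that none of $u$, $\tilde u$ and $x$ lies in $\V$. For $\tilde u$ this
is automatic when $\teps<1$. Set
\[
v=\frac{Qu}{\|Qu\|},\qquad \tilde v=\frac{Q\tilde u}{\|Q\tilde u\|},\qquad
x_\perp=Qx,
\]
so that $\V_+=\V\oplus\Span\{v\}$ and $\tilde\V_+=\V\oplus\Span\{\tilde v\}$,
and let
\[
\delta=\sin\angle(v,x_\perp),\qquad
\tilde\delta=\sin\angle(\tilde v,x_\perp).
\]
We use the standard triangle inequality for sines.

\begin{Lem}\label{lem:tri}
For unit vectors $a,b$ and any $z\ne0$,
$|\sin\angle(z,a)-\sin\angle(z,b)|\le\sin\angle(a,b)$.
\end{Lem}

\begin{proof}
Apply $I-P_{\Span\{z\}}$ to $a=(b^Ha)b+(I-bb^H)a$ and take norms. Since
$|b^Ha|\le1$, this gives $\sin\angle(z,a)\le\sin\angle(z,b)+\sin\angle(b,a)$.
Now exchange $a$ and $b$.
\end{proof}

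\begin{Thm}\label{thm:sub}
If $u,\tilde u,x\notin\V$, then
\begin{equation}\label{product}
\sin\angle(\V_+,x)=\delta\sin\angle(\V,x),\qquad
\sin\angle(\tilde\V_+,x)=\tilde\delta\sin\angle(\V,x),
\end{equation}
and $|\tilde\delta-\delta|\le\teps$. Consequently, if $\delta\ne0$ and
$\tau=2\teps/\delta$, then
\begin{equation}\label{ratio}
1-\frac\tau2\le
\frac{\sin\angle(\tilde\V_+,x)}{\sin\angle(\V_+,x)}
=\frac{\tilde\delta}{\delta}\le1+\frac\tau2 .
\end{equation}
\end{Thm}

\begin{proof}
Since $v\perp\V$, we have $(I-P_{\V_+})x=(I-vv^H)x_\perp$. The norm of this
vector is $\delta\|x_\perp\|=\delta\sin\angle(\V,x)$. The same holds for
$\tilde v$, which proves \eqref{product}. By Lemma~\ref{lem:tri} and
\eqref{sine},
\[
|\tilde\delta-\delta|\le\sin\angle(Q\tilde u,Qu)
\le\frac{\|Qu-Q\tilde u\|}{\|Qu\|}=\teps .
\]
Division by $\delta$ gives \eqref{ratio}.
\end{proof}

Relations \eqref{product} and \eqref{ratio} contain every assertion of
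\cite[Theorem 4]{jiali}, including \eqref{JL2}. Neither $\tau<1$ nor the
acute-angle condition was used.

Note that \eqref{JL1} and \eqref{strong} bound $\eps$ from above. To deduce a
small $\teps$ from a small $\eps$ one needs the opposite direction, which by
\eqref{identity} is supplied by a lower bound for $\sin\angle(\V,u)$. We record
one such bound for Ritz pairs. It plays no role in the proofs above.

\begin{Cor}\label{cor}
Let $(\nu,y)$ be a Ritz pair with $\nu\ne\sigma$ and $r^HBr\ne0$, and put
$\omega=|r^HBr|/(\|r\|\|Br\|)$. Let $u=u_S$, or let $u=u_J$ with $y^HBy\ne0$.
Then $u\notin\V$ and $\teps\le\eps/\omega$. Hence, if $x\notin\V_+$ and
$\eps\le\eta\,\omega\delta$ with $0<\eta<1$, the ratio in \eqref{ratio} lies in
$[1-\eta,1+\eta]$.
\end{Cor}

\begin{proof}
As $r\perp\V$ and $u_S=Br$, we have $|r^HBr|=|r^HQu_S|\le\|r\|\|Qu_S\|$, that
is, $\sin\angle(\V,u_S)\ge\omega$. For $u$ as in \eqref{form},
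$\sin\angle(\V,u)=\|QBy\|/\|By-\alpha y\|$. The denominator is least at
$\alpha=y^HBy$, as noted in \cite{jiali}, so $\sin\angle(\V,u_J)\ge\omega$ as
well. Thus $\teps\le\|\tilde u-u\|/\|Qu\|\le\eps/\omega$. Under the last
hypothesis $\teps\le\eta\delta<1$, so $\tilde u\notin\V$ and
Theorem~\ref{thm:sub} applies.
\end{proof}

\section{Conclusions}\label{sec:concl}

Both one-step theorems of Jia and Li follow from the fact that the sine of the
angle between two vectors is a relative distance that is symmetric in the two
vectors. The resulting bounds \eqref{strong} and \eqref{ratio} imply the
original ones and hold whenever the quantities in them are defined. The first
also shows that $\eps\sin\angle(\V,f)\le\teps$ however small $\sep(\alpha,L)$
may be. A bound on the number of outer iterations would require control of
quantities such as $\delta$ and $\omega$ along the whole sequence of perturbed
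subspaces, which we have not attempted.

\end{document}
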